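\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

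\title{Calmness and Concavity: The Range of Qualification-Free Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
The two basic patterns of variational calculus rest on calmness and on (fuzzy) inner calmness*.
For polyhedral mappings, both hypotheses hold automatically. We determine how far this phenomenon extends.
The answer is a sign condition on limits of regular normals, which we call {\em normal concavity}.
Every mapping with a normally concave graph is calm and, if inner semicompact, inner calm* in the fuzzy sense. The class of normally concave sets is stable under both patterns.
Conversely, a semialgebraic, subanalytic, or otherwise tame set can be combined with affine copies of itself without qualification conditions only if it is normally concave.
Thus, there is a largest class of tame sets with a qualification-free calculus, and it is strictly larger than the polyhedral one.
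Polyhedrality turns out to correspond to uniformity: a semismooth* set has calm slices with locally bounded moduli if and only if it is locally polyhedral.
This is a converse to Robinson's theorem.
We also establish inner calmness* for systems of strictly reverse convex constraints, and we give applications to marginal functions, compositions, and alternating projections.

\section{Introduction}\label{sec:introduction}

Nearly every rule of variational analysis comes with a qualification condition, and checking this condition is often harder than using the rule.
The best known exception is polyhedrality.
By Hoffman's theorem \cite{Ho52}, linear systems always admit an error bound, and Robinson \cite{Rob81} showed that a mapping whose graph is a finite union of polyhedra is calm everywhere, with one modulus for all points.
Much of the theory of linear complementarity problems, disjunctive programs, and piecewise linear-quadratic optimization depends on these two facts.

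Benko and Mehlitz \cite{BM22} reduced the calculus of tangents and normals to two patterns.
The first passes from the graph of a set-valued mapping to one of its values and requires {\em calmness}.
The second passes from the graph to the domain and requires {\em (fuzzy) inner calmness*}.
They observed that polyhedral mappings satisfy both requirements automatically, the second one by a theorem of Benko \cite[Theorem~3.4]{Be21}.
This raises the question studied here: {\em for which sets are the two patterns available without any qualification condition?}

To make this precise, we call a family $\mathcal F$ of closed sets {\em qualification-free} if every system
\begin{equation}\label{eq:system}
	x\in P,\qquad g_i(x)\in\Omega_i,\quad i=1,\ldots,\ell,
\end{equation}
with a polyhedron $P$, affine mappings $g_i$, and sets $\Omega_i\in\mathcal F$ is calm at each of its solutions.
One may expect a converse to the theorems of Hoffman and Robinson, saying that all members of such a family are locally polyhedral.
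For convex sets, this follows from a theorem of Klee \cite{Kl59}; see also the related characterization by Walkup and Wets \cite{WW69}.
Without convexity it is false, since inequalities $q(x)\leq0$ with concave $q$ need no constraint qualification \cite{AHU61,BO02} and admit error bounds \cite{LPN12}.

We show that a single property accounts for both examples and, among tame sets, for all others.
A closed set $\Omega$ is {\em normally concave} at $\zb\in\Omega$ if
\[
	z_k\to\zb,\quad z_k^*\to z^*,\quad z_k^*\in\widehat N_\Omega(z_k)
	\qquad\Longrightarrow\qquad
	\ip{z^*,z_k-\zb}\geq0\ \text{ for all large }k.
\]
Our results fall into three parts.

First, normal concavity suffices for both patterns, see Theorems~\ref{thm:first} and~\ref{thm:second}.
It implies calmness, and together with inner semicompactness it implies fuzzy inner calmness*.
It is inherited by values and domains, so the rules can be iterated without further checks.

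Second, normal concavity is necessary. This is our main result, Theorem~\ref{thm:main}.
A qualification-free family of tame sets consists of normally concave sets.
Moreover, as soon as a qualification-free family has one tame member which is not locally polyhedral, all of its members are normally concave, whether they are tame or not.
In particular, for tame sets, automatic validity of the first pattern forces automatic validity of the second.

Third, we identify what does characterize polyhedrality.
A semismooth* set is locally polyhedral if and only if it satisfies the conclusion of Robinson's theorem with locally bounded moduli, see Theorem~\ref{thm:robinson}.
For semismooth* Lipschitzian mappings and maximal monotone operators, even the bound on the moduli can be dropped, see Theorem~\ref{thm:graphs}.
Neither statement assumes tameness.
Some regularity assumption is unavoidable in Theorems~\ref{thm:main} and~\ref{thm:robinson}, as Example~\ref{ex:lacunary} shows.

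Let us indicate what we take from earlier work.
The passage from a sign condition on limiting multipliers to calmness is the mechanism of {\em pseudo-normality}, introduced by Bertsekas and Ozdaglar \cite{BO02} and developed for general and disjunctive constraints in \cite{BYZ19,BCH22}.
Normal concavity can be read as pseudo-normality of a set with respect to all linear mappings at once, and our proof of calmness is a standard slope argument, see \cite{Io17}.
Gould and Tolle \cite{GT71} studied a different necessity question, in which the constraints are fixed and the objective varies.
To the best of our knowledge, the necessity theorems, the nonconvex converse to Robinson's theorem, and the results on the second pattern are new.

The paper proceeds as follows.
Section~\ref{sec:preliminaries} collects notation and the results we use.
Section~\ref{sec:patterns} establishes the two patterns for normally concave sets, and Section~\ref{sec:necessity} proves necessity.
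Polyhedrality is characterized in Section~\ref{sec:polyhedral}.
In Section~\ref{sec:inner}, we treat inner calmness* in its non-fuzzy form and answer a question from \cite{BM22}.
Applications and final comments follow in Sections~\ref{sec:applications} and~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:preliminaries}

Our references for the material of this section are \cite{BM22,RW98} and, for o-minimal structures, \cite{vdD98}.

\subsection{Cones and Classes of Sets}

All spaces are Euclidean, and $\B$ is the closed unit ball.
A {\em polyhedron} is a finite intersection of closed half-spaces, and a {\em polyhedral set} is a finite union of polyhedra.
A closed set is {\em locally polyhedral} if it coincides with a polyhedral set near each of its points.

Let $\Omega\subset\R^n$ be locally closed around $\zb\in\Omega$.
The tangent cone $T_\Omega(\zb)$ consists of all $w$ such that $\zb+t_kw_k\in\Omega$ for some $t_k\downarrow0$ and $w_k\to w$.
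A direction $w$ is {\em feasible} if $\zb+tw\in\Omega$ for all small $t\geq0$.
The regular normal cone $\widehat N_\Omega(\zb)$ consists of all $z^*$ with $\ip{z^*,z-\zb}\leq o(\norm{z-\zb})$ for $z\in\Omega$.
The limiting normal cone $N_\Omega(\zb)$ consists of all limits of vectors $z_k^*\in\widehat N_\Omega(z_k)$ with $z_k\to\zb$.
These cones are empty at points outside $\Omega$.

The set $\Omega$ is {\em semismooth*} at $\zb$ if, for each $\varepsilon>0$,
\[
	|\ip{z^*,z-\zb}|\leq\varepsilon\norm{z^*}\norm{z-\zb}
	\qquad\text{for all $z\in\Omega$ near $\zb$ and }z^*\in\widehat N_\Omega(z),
\]
see \cite[Proposition~3.2]{GO21}.
Finite unions of closed convex sets are semismooth* by \cite[Propositions~3.4 and~3.5]{GO21}.
The set is {\em subsmooth} at $\zb$, see \cite{ADT05}, if, for each $\varepsilon>0$,
\[
	\ip{z^*,z'-z}\leq\varepsilon\norm{z^*}\norm{z'-z}
	\qquad\text{for all $z,z'\in\Omega$ near $\zb$ and }z^*\in\widehat N_\Omega(z).
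\]
This covers convex, prox-regular, and amenable sets.
When no point is mentioned, a property is required at all points of the set.

We call $\Omega$ {\em tame} if its intersection with each bounded box is definable in an o-minimal expansion of the real field.
Semialgebraic and subanalytic sets are tame.
We use the following standard facts.
\begin{itemize}
	\item[(D1)] A definable subset of $\R$ is a finite union of points and intervals.
	\item[(D2)] A definable set $R$ of dimension $d\geq 0$ contains finitely many connected definable $C^2$-submanifolds of dimension $d$, each relatively open in $R$, such that the rest of $R$ has dimension less than $d$.
	\item[(D3)] The boundary of a definable subset of $\R^d$ has dimension less than $d$. Removing a definable set of dimension at most $d-2$ from an open convex subset of $\R^d$ leaves a connected set.
\end{itemize}

\subsection{Stability Notions and the Two Patterns}

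For $M\colon\R^m\tto\R^n$, the graphical derivative $DM(\yb,\xb)$ is the mapping with graph $T_{\gph M}(\yb,\xb)$.
All inner notions below are understood with respect to $\dom M$.

\begin{definition}
Let $M\colon\R^m\tto\R^n$ have a closed graph and fix $\yb\in\dom M$.
\begin{itemize}
	\item[(i)] $M$ is \emph{calm} at $(\yb,\xb)\in\gph M$ with constant $\kappa$ if $\dist(x,M(\yb))\leq\kappa\norm{y-\yb}$ for all $(y,x)\in\gph M$ near $(\yb,\xb)$. The infimum of these constants is the \emph{modulus}.
	\item[(ii)] $M$ is \emph{inner semicompact} at $\yb$ if each sequence $y_k\to\yb$ in $\dom M$ has a subsequence along which suitable points $x_k\in M(y_k)$ converge.
	\item[(iii)] $M$ is \emph{inner calm*} at $\yb$ if there is $\kappa>0$ such that the points in (ii) and their limit $\xb$ can always be chosen with $\norm{x_k-\xb}\leq\kappa\norm{y_k-\yb}$.
	\item[(iv)] $M$ is \emph{inner calm* in the fuzzy sense} at $\yb$ if, for each unit vector $v\in T_{\dom M}(\yb)$, there are $\kappa>0$, $\xb\in\R^n$, $t_k\downarrow0$, $v_k\to v$, and $x_k\in M(\yb+t_kv_k)$ with $\norm{x_k-\xb}\leq\kappa t_k\norm{v_k}$.
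\end{itemize}
\end{definition}

Inner semicompactness at $\yb$ means that some compact set meets $M(y)$ for all $y\in\dom M$ near $\yb$.
It makes $\dom M$ locally closed around $\yb$.
We need the following parts of \cite[Theorems~3.1 and~3.2]{BM22}. The first goes back to \cite[Proposition~4.1]{GO16}.

\begin{proposition}\label{pro:patterns}
Let $M\colon\R^m\tto\R^n$ have a closed graph.
\begin{itemize}
	\item[(i)] Let $M$ be calm at $(\yb,\xb)$ with constant $\kappa$. Then $T_{M(\yb)}(\xb)=DM(\yb,\xb)(0)$, and for each $x^*\in N_{M(\yb)}(\xb)$ there is $y^*$ with $(y^*,x^*)\in N_{\gph M}(\yb,\xb)$ and $\norm{y^*}\leq\kappa\norm{x^*}$.
	\item[(ii)] Let $\dom M$ be locally closed around $\yb\in\dom M$. Then
	\begin{equation}\label{eq:domain}
	\begin{aligned}
		T_{\dom M}(\yb)&\supset\bigcup\nolimits_{\xb\in M(\yb)}\dom DM(\yb,\xb),\\
		\widehat N_{\dom M}(\yb)&\subset\bigcap\nolimits_{\xb\in M(\yb)}\{y^*\mid(y^*,0)\in\widehat N_{\gph M}(\yb,\xb)\}.
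	\end{aligned}
	\end{equation}
	Both inclusions are equalities if $M$ is inner calm* in the fuzzy sense at $\yb$.
\end{itemize}
\end{proposition}

A system such as \eqref{eq:system} can be written as $g(x)\in D$, with $g$ affine and $D$ a product of closed sets.
We say that the {\em system is calm} at a solution $\xb$ if the mapping
\begin{equation}\label{eq:perturbation}
	M(y):=\{x\mid g(x)+y\in D\}
\end{equation}
is calm at $(0,\xb)$. Equivalently, with the same constant,
\begin{equation}\label{eq:error_bound}
	\dist(x,g^{-1}(D))\leq\kappa\dist(g(x),D)\qquad\text{for all $x$ near $\xb$}.
\end{equation}

\section{On the Two Patterns for Normally Concave Sets}\label{sec:patterns}

We begin with the central notion of the paper.

\begin{definition}\label{def:concave}
Let $\Omega\subset\R^n$ be locally closed around $\zb\in\Omega$.
We call $\Omega$ \emph{normally concave} at $\zb$ if, for all sequences $z_k\to\zb$ and $z_k^*\to z^*$ with $z_k^*\in\widehat N_\Omega(z_k)$, we have $\ip{z^*,z_k-\zb}\geq0$ for all large $k\in\N$.
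\end{definition}

Note that the limit $z^*$, and not $z_k^*$, appears in the inequality.
Convex sets satisfy the opposite inequality, which explains the name.
In terms of optimization, the definition asks that every linear objective have slope bounded away from zero at those points of $\Omega$ near $\zb$ where its value is larger than at $\zb$.

\begin{lemma}\label{lem:elementary}
The following assertions hold.
\begin{itemize}
	\item[(i)] Definition~\ref{def:concave} is unchanged if $\widehat N_\Omega(z_k)$ is replaced by $N_\Omega(z_k)$.
	\item[(ii)] Normal concavity is preserved by affine bijections, finite products, and finite unions of closed sets.
	\item[(iii)] Locally polyhedral sets are normally concave.
	\item[(iv)] The complement of an open convex set is normally concave.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $z_k^*\in N_\Omega(z_k)$ and $\ip{z^*,z_k-\zb}<0$.
Since the inequality is strict, there is a pair $(\tilde z_k,\tilde z_k^*)$ within distance $1/k$ of $(z_k,z_k^*)$ with $\tilde z_k^*\in\widehat N_\Omega(\tilde z_k)$ and $\ip{z^*,\tilde z_k-\zb}<0$. This gives (i).

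For affine bijections and products, (ii) follows from the exact formulas for regular normals.
For a union, a violating sequence has a subsequence in one member, and regular normals to the union are regular normals to that member.

By (ii), it suffices to prove (iii) for a polyhedron.
It has only finitely many normal cones, and they are closed.
Hence $z^*\in\widehat N_\Omega(z_k)$ for large $k$, and convexity yields $\ip{z^*,\zb-z_k}\leq0$.

For (iv), let $\Omega=\R^n\setminus U$ and assume $z^*\neq0$, so that $z_k\in\bd U$ for large $k$.
Choose $n_k\neq0$ with $\ip{n_k,u-z_k}>0$ for all $u\in U$.
The half-space $\{z\mid\ip{n_k,z-z_k}\leq0\}$ lies in $\Omega$, so $z_k^*$ is a nonnegative multiple of $n_k$.
Thus $\ip{z_k^*,u-z_k}\geq0$ for all $u\in\cl U$.
In the limit, $\ip{z^*,u-\zb}\geq0$ for all $u\in\cl U$, and we may take $u=z_k$.
\end{proof}

We now turn to the first pattern.
The estimate below says more than calmness, and the additional information is what yields the second pattern.

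\begin{theorem}\label{thm:first}
Let $M\colon\R^m\tto\R^n$ have a closed graph which is normally concave at $\zb=(\yb,\xb)$, and set $\rho(y,x):=\norm{y-\yb}$.
Then the following assertions hold.
\begin{itemize}
	\item[$\mathbf C$] \textup{Calmness:} There are $\kappa\geq1$ and an open neighborhood $W$ of $\zb$ such that, for all $z\in\gph M\cap W$ and $r\in[0,\rho(z)]$, some $z'\in\gph M$ satisfies
	\begin{equation}\label{eq:descent}
		\rho(z')\leq r,\qquad\norm{z'-z}\leq\kappa(\rho(z)-r).
	\end{equation}
	In particular, $M$ is calm with constant $\kappa$ at each point $(\yb,x)\in\gph M\cap W$.
	\item[$\mathbf V$] \textup{Values:} The set $M(\yb)$ is normally concave at $\xb$.
\end{itemize}
\end{theorem}
\begin{proof}
Set $G:=\gph M$. We claim that there is $\delta\in(0,1)$ with
\begin{equation}\label{eq:slope}
	\dist(-\nabla\rho(z),N_G(z))\geq\delta
	\qquad\text{whenever }z\in G,\ \norm{z-\zb}<\delta,\ \rho(z)>0.
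\end{equation}
Otherwise, there are $z_k=(y_k,x_k)\to\zb$ in $G$ with $y_k\neq\yb$ for which this distance tends to zero.
We have $\nabla\rho(z_k)=(v_k,0)$ with $v_k:=(y_k-\yb)/\norm{y_k-\yb}$, and we may assume $v_k\to v$.
Then suitable $z_k^*\in N_G(z_k)$ converge to $z^*:=(-v,0)$, while
\[
	\ip{z^*,z_k-\zb}=-\norm{y_k-\yb}\ip{v,v_k}<0
\]
for large $k$. This contradicts Lemma~\ref{lem:elementary}(i).

Set $\kappa:=2/\delta$ and $W:=\{z\mid(1+\kappa)\norm{z-\zb}<\delta\}$.
Given $z$ and $r$ as in $\mathbf C$, let $z'$ minimize the function
$\max\{\rho(\cdot)-r,0\}+\kappa^{-1}\norm{\cdot-z}$ over $G$.
Comparison with $z$ gives $\norm{z'-z}\leq\kappa(\rho(z)-r)$, and hence $\norm{z'-\zb}<\delta$.
If $\rho(z')>r$, optimality would give $0\in\nabla\rho(z')+\kappa^{-1}\B+N_G(z')$, contrary to \eqref{eq:slope}.
This proves \eqref{eq:descent}. Calmness is the case $r=0$.

Suppose that $\mathbf V$ fails.
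Then there are $x_k\to\xb$ and $x_k^*\to x^*$ with $x_k^*\in\widehat N_{M(\yb)}(x_k)$ and $\ip{x^*,x_k-\xb}<0$ for all $k$.
By $\mathbf C$ and Proposition~\ref{pro:patterns}(i), there is a bounded sequence $(y_k^*)$ with $(y_k^*,x_k^*)\in N_G(\yb,x_k)$ for large $k$.
Along a subsequence, $y_k^*\to y^*$. Since $\ip{(y^*,x^*),(\yb,x_k)-\zb}<0$, this again contradicts Lemma~\ref{lem:elementary}(i).
\end{proof}

\begin{corollary}\label{cor:systems}
Let $g_i(x)=A_ix+b_i$, and let the closed sets $\Omega_i$ be normally concave at $g_i(\xb)\in\Omega_i$, $i=1,\ldots,\ell$.
Then the system $g_i(x)\in\Omega_i$, $i=1,\ldots,\ell$, is calm at $\xb$.
Its solution set $C$ is normally concave at $\xb$, and
\[
	N_C(\xb)\subset\sum\nolimits_{i=1}^\ell A_i^\top N_{\Omega_i}(g_i(\xb)).
\]
\end{corollary}
\begin{proof}
Let $g:=(g_1,\ldots,g_\ell)$ and $D:=\prod_i\Omega_i$.
The affine bijection $(y,x)\mapsto(g(x)+y,x)$ maps the graph of \eqref{eq:perturbation} onto $D\times\R^n$.
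By Lemma~\ref{lem:elementary}(ii), this graph is normally concave at $(0,\xb)$.
Its limiting normals there are the pairs $(y^*,\sum_iA_i^\top y_i^*)$ with $y_i^*\in N_{\Omega_i}(g_i(\xb))$.
Now apply Theorem~\ref{thm:first} and Proposition~\ref{pro:patterns}(i).
\end{proof}

\begin{corollary}\label{cor:feasible}
If $\Omega$ is normally concave at $\zb$, then every $w\in T_\Omega(\zb)$ is feasible.
Consequently, in the setting of Corollary~\ref{cor:systems},
\[
	T_C(\xb)=\{u\mid A_iu\in T_{\Omega_i}(g_i(\xb)),\ i=1,\ldots,\ell\}.
\]
\end{corollary}
\begin{proof}
The first claim is local, so we may assume that $\Omega$ is closed.
Apply Corollary~\ref{cor:systems} to the system $\zb+tw\in\Omega$ in the variable $t\in\R$, and let $E$ be its solution set.
We have $\dist(\zb+t_kw,\Omega)=o(t_k)$ for some $t_k\downarrow0$.
By \eqref{eq:error_bound}, $E$ therefore contains arbitrarily small positive numbers.

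Suppose that there are $s_k\downarrow0$ with $s_k\notin E$, and set $e_k:=\min(E\cap[s_k,\infty))$.
Then $e_k>0$, $e_k\to0$, and $-1\in\widehat N_E(e_k)$.
This is impossible, because $E$ is normally concave at $0$. Hence $w$ is feasible.

In the formula, the inclusion $\subset$ always holds, and $\supset$ follows from the feasibility of the directions $A_iu$.
\end{proof}

For the second pattern, the only additional requirement is that the values of $M$ do not escape to infinity.

\begin{theorem}\label{thm:second}
Let $M\colon\R^m\tto\R^n$ have a closed graph which is normally concave at $(\yb,x)$ for each $x\in M(\yb)$, and let $M$ be inner semicompact at $\yb\in\dom M$.
Then the following assertions hold.
\begin{itemize}
	\item[$\mathbf D$] \textup{Domain:} The set $\dom M$ is normally concave at $\yb$.
	\item[$\mathbf{L}$] \textup{Lifting:} For each $v\in T_{\dom M}(\yb)$, there are $\xb\in M(\yb)$ and $u\in\R^n$ with
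	\[
		\xb+tu\in M(\yb+tv)\qquad\text{for all small }t\geq0.
	\]
	In particular, $M$ is inner calm* in the fuzzy sense at $\yb$, and both inclusions in \eqref{eq:domain} are equalities.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $\mathbf D$ fails, so that $y_k\to\yb$, $y_k^*\to y^*$, $y_k^*\in\widehat N_{\dom M}(y_k)$, and $\ip{y^*,y_k-\yb}<0$ for all $k$.
Along a subsequence, there are $x_k\in M(y_k)$ converging to some $\tilde x\in M(\yb)$.
By \eqref{eq:domain}, $(y_k^*,0)\in\widehat N_{\gph M}(y_k,x_k)$.
This contradicts normal concavity at $(\yb,\tilde x)$.

Let us prove $\mathbf L$. Define $\widetilde M\colon\R\tto\R^n$ by
\[
	\gph\widetilde M:=\{(t,x)\mid t\geq0,\ (\yb+tv,x)\in\gph M\}.
\]
By Corollary~\ref{cor:systems}, this graph is normally concave at all of its points with $t=0$.
By $\mathbf D$ and Corollary~\ref{cor:feasible}, $\widetilde M(t)\neq\varnothing$ for all small $t>0$.
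Inner semicompactness thus yields $\tilde x\in M(\yb)$ such that $(0,\tilde x)$ is a limit of points $(t,x)\in\gph\widetilde M$ with $t>0$.

Take $\kappa$ and $W$ from Theorem~\ref{thm:first} for $\widetilde M$ at $(0,\tilde x)$, and set $\theta:=1/(2\kappa)$.
Choose $z_0=(t_0,x_0)\in\gph\widetilde M$ with $t_0>0$ and $z_0+\kappa t_0\B\subset W$.
Given $z_j=(t_j,x_j)\in\gph\widetilde M\cap W$ with $t_j>0$, apply \eqref{eq:descent} with $r=(1-\theta)t_j$.
We obtain $z_{j+1}=(t_{j+1},x_{j+1})\in\gph\widetilde M$ with $\norm{z_{j+1}-z_j}\leq\kappa\theta t_j=t_j/2$, and therefore
\[
	t_j/2\leq t_{j+1}\leq(1-\theta)t_j,\qquad\norm{z_{j+1}-z_j}\leq\kappa(t_j-t_{j+1}).
\]
Summation shows that all iterates lie in $z_0+\kappa t_0\B$, so the construction never stops.
It also shows that $(z_j)$ converges to a point $(0,\xb)\in\gph\widetilde M$, with $\norm{x_j-\xb}\leq\kappa t_j$ and $t_j>0$ for all $j$.

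Let $u$ be a cluster point of $((x_j-\xb)/t_j)$.
Then $(1,u)\in T_{\gph\widetilde M}(0,\xb)$, and this direction is feasible by Corollary~\ref{cor:feasible}.
This is the asserted lifting. The remaining claims follow from it and Proposition~\ref{pro:patterns}(ii).
\end{proof}

The point $\xb$ found in this proof may differ from the starting point $\tilde x$.
For instance, the mapping $M(y):=\{x\in[-1,1]\mid y\leq x^2\}$ admits no lifting of $v=1$ at $(0,0)$, but it admits one at $(0,1)$.
Thus, the freedom to change the base point, which distinguishes inner calmness* from inner calmness, is essential here.

\section{Necessity of Normal Concavity}\label{sec:necessity}

Linear constraints alone are weak test objects. When a linear inequality is violated near one part of a nonconvex set, another part of the set may provide a solution close by.
The idea of this section is to use a curved constraint instead.
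It shifts the level of the linear inequality to any prescribed small value, while being almost insensitive to further changes.
This localizes the test at arbitrarily small scales.

\begin{definition}
A closed set $\Theta\subset\R^m$ has a \emph{curved section} if there are an affine mapping $\gamma\colon\R^2\to\R^m$ and a $C^1$-function $\phi$, defined near $0$, such that $\phi(0)=\phi'(0)=0$, $\phi(\tau)>0$ for all small $\tau>0$, and
\[
	\gamma(\tau,s)\in\Theta\iff s\leq\phi(\tau)\qquad\text{for all $(\tau,s)$ near $(0,0)$}.
\]
\end{definition}

\begin{lemma}\label{lem:test}
Let $\Theta$ have a curved section $\gamma$, let $\Omega\subset\R^n$ be closed, and fix $\zb\in\Omega$.
Suppose that, for each $z^*\in\R^n$, the system
\begin{equation}\label{eq:test}
	z\in\Omega,\qquad\gamma(\tau,\ip{z^*,\zb-z})\in\Theta
\end{equation}
in the variables $(z,\tau)$ is calm at $(\zb,0)$.
Then $\Omega$ is normally concave at $\zb$.
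\end{lemma}
\begin{proof}
Suppose not. Then there are $z_k\to\zb$ and $z_k^*\to z^*$ with $z_k^*\in\widehat N_\Omega(z_k)$ and $a_k:=\ip{z^*,\zb-z_k}>0$.

The mapping $\gamma$ is Lipschitzian, and $\gamma(\tau,\phi(\tau))\in\Theta$ for small $\tau$.
Hence calmness of \eqref{eq:test} provides $\kappa,r>0$ with the following property.
Whenever $z\in\Omega\cap(\zb+r\B)$, $|\tau|\leq r$, and $\varepsilon:=\ip{z^*,\zb-z}-\phi(\tau)>0$, there are $z'\in\Omega$ and $\tau'$ with
\begin{equation}\label{eq:repair}
	\ip{z^*,\zb-z'}\leq\phi(\tau'),\qquad\norm{z'-z}\leq\kappa\varepsilon,\qquad|\tau'-\tau|\leq\kappa\varepsilon.
\end{equation}
Set $\eta:=1/(4\kappa)$. After decreasing $r$, we have $\phi(r)>0$ and $|\phi'|\leq\eta$ on $[-2r,2r]$.
Fix one index $k$ with
\[
	\norm{z_k-\zb}\leq r,\qquad\norm{z_k^*-z^*}\leq\eta,\qquad a_k\leq\phi(r).
\]
Since $z_k^*$ is a regular normal, we can choose $\varepsilon\in(0,a_k)$ so small that $\kappa\varepsilon\leq r$ and
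\[
	\ip{z_k^*,z'-z_k}\leq\eta\norm{z'-z_k}\qquad\forall z'\in\Omega\cap(z_k+\kappa\varepsilon\B).
\]
By the intermediate value theorem, $\phi(\tau)=a_k-\varepsilon$ for some $\tau\in(0,r)$.
Let $(z',\tau')$ satisfy \eqref{eq:repair} for the pair $(z_k,\tau)$. Then
\[
	\ip{z^*,\zb-z'}=a_k-\ip{z^*,z'-z_k}\geq a_k-2\eta\kappa\varepsilon=a_k-\tfrac12\varepsilon,
\]
whereas $\phi(\tau')\leq\phi(\tau)+\eta\kappa\varepsilon=a_k-\frac34\varepsilon$.
This contradicts \eqref{eq:repair}.
\end{proof}

The set $\{(\tau,s)\mid s\leq\tau^2\}$ has a curved section and is normally concave by Lemma~\ref{lem:elementary}(iv).
Lemma~\ref{lem:test} and Corollary~\ref{cor:systems} therefore give a pointwise characterization which is valid for all closed sets.

\begin{corollary}\label{cor:pointwise}
A closed set $\Omega\subset\R^n$ is normally concave at $\zb\in\Omega$ if and only if, for each $z^*\in\R^n$, the system
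\[
	z\in\Omega,\qquad(\tau,\ip{z^*,\zb-z})\in\{(\tau',s)\mid s\leq(\tau')^2\}
\]
is calm at $(\zb,0)$.
\end{corollary}

For a true converse, the curved test constraint must not be supplied from outside.
The next lemma finds it within the given set.

\begin{lemma}\label{lem:dichotomy}
Let $\Theta\subset\R^n$ be closed and tame, and suppose that, for all $\zb\in\Theta$ and $w\in\R^n$, the system $\zb+tw\in\Theta$ is calm at $t=0$.
Then $\Theta$ is locally polyhedral or has a curved section.
\end{lemma}
\begin{proof}
Let $w\in T_\Theta(\zb)$.
By \eqref{eq:error_bound}, there are arbitrarily small $t>0$ with $\zb+tw\in\Theta$.
By (D1), $w$ is feasible. Thus, all tangent directions of $\Theta$ are feasible.

Assume that $\Theta$ has no curved section, and fix a bounded open box $Q$.
Among all polyhedral sets $\Pi$ with $\Pi\cap Q\subset\Theta$, choose one for which
\[
	R:=(\Theta\cap Q)\setminus\Pi
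\]
has the least dimension. It suffices to show $R=\varnothing$.
Suppose that $R\neq\varnothing$ and set $d:=\dim R$.
Then $d\geq1$, because a finite set could be added to $\Pi$.

Let $S_1,\ldots,S_p$ be the manifolds which (D2) provides for $R$.
They are relatively open in $R$ and hence in $\Theta$.
Each tangent vector of $S_j$ is therefore the direction of a segment in $S_j$.
Thus, the second fundamental form of $S_j$ vanishes, and $S_j$ lies in an affine subspace $L_j$ of dimension $d$.

Fix $L=L_j$, set $X:=\Theta\cap L\cap Q$, and let $\Delta\subset X$ be the boundary of $X$ relative to $L\cap Q$.
By (D2) and (D3), there are finitely many connected $C^2$-hypersurfaces $H_l$ of $L$, possibly none, which are relatively open in $\Delta$ and cover $\Delta$ up to a set of dimension at most $d-2$.
We claim that each $H_l$ lies in a hyperplane of $L$.

If not, the second fundamental form of some $H_l$ is nonzero at a point $\hat z$ on a unit tangent vector $e_1$.
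Let $e_2$ be a unit normal to $H_l$ at $\hat z$ within $L$.
Near $\hat z$, the hypersurface is the graph of a $C^2$-function $\Phi$ over its tangent space, with values measured along $e_2$.
Set $\phi(\tau):=\Phi(\tau e_1)$ and choose the sign of $e_2$ so that $\phi(0)=\phi'(0)=0<\phi''(0)$.
Locally, the two open sides of the graph are connected and miss $\Delta$.
Each side is therefore contained in $X$ or disjoint from it, and they are not both contained in $X$, because $\hat z\in\Delta$.
The direction $e_1$ is tangent to $\Theta$ and hence feasible.
For small $\tau>0$, the point $\hat z+\tau e_1$ thus belongs to $X$ and lies below the graph.
Consequently, the lower side is contained in $X$, and the upper side is disjoint from $X$.
Then $\gamma(\tau,s):=\hat z+\tau e_1+se_2$ is a curved section, contrary to our assumption. This proves the claim.

The hyperplanes containing the sets $H_l$ cut $L\cap Q$ into finitely many relatively open convex chambers $C$.
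We have $\dim(C\cap\Delta)\leq d-2$, so $C\setminus\Delta$ is connected by (D3).
Hence either $C\subset X$ or $C\cap X\subset\Delta$.
Add the closures of all chambers of the first kind to $\Pi$, and do this for every $j$.
The new set is polyhedral, its intersection with $Q$ lies in $\Theta$, and it covers each $S_j$ up to a set of dimension less than $d$.
This contradicts the minimality of $d$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
The following assertions hold.
\begin{itemize}
	\item[(i)] The family of all closed normally concave sets is qualification-free, and no strictly larger family of closed sets is.
	\item[(ii)] If a qualification-free family contains a tame set which is not locally polyhedral, then all of its members are normally concave.
	\item[(iii)] For a closed tame set $\Omega$, the following statements are equivalent:
	\begin{itemize}
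		\item[(a)] $\Omega$ is normally concave;
		\item[(b)] the family $\{\Omega\}$ is qualification-free;
		\item[(c)] for all affine mappings $g_1,g_2$, the system $g_1(x)\in\Omega$, $g_2(x)\in\Omega$ is calm at each of its solutions.
	\end{itemize}
\end{itemize}
In particular, the closed, tame, normally concave sets form the largest qualification-free family of tame sets.
\end{theorem}
\begin{proof}
The family in (i) is qualification-free by Lemma~\ref{lem:elementary}(iii) and Corollary~\ref{cor:systems}.
Its maximality follows from Corollary~\ref{cor:pointwise}.

In (ii), the distinguished member $\Theta$ has a curved section by Lemma~\ref{lem:dichotomy}.
For every member $\Omega$, the systems \eqref{eq:test} are of the form \eqref{eq:system}, so Lemma~\ref{lem:test} applies.

In (iii), (a) implies (b) by (i), and (b) trivially implies (c).
Assume (c). Taking $g_1=g_2$, we see that Lemma~\ref{lem:dichotomy} applies to $\Omega$.
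If $\Omega$ is locally polyhedral, then (a) holds by Lemma~\ref{lem:elementary}(iii).
Otherwise, $\Omega$ has a curved section, and (a) follows from Lemma~\ref{lem:test} with $\Theta=\Omega$.
\end{proof}

Qualification-freeness refers to the first pattern only. For tame sets, it carries the second pattern with it.

\begin{corollary}
Let $\mathcal F$ be a qualification-free family of tame sets, and let $\gph M$ be a finite union of solution sets of systems \eqref{eq:system}.
Then $M$ is inner calm* in the fuzzy sense wherever it is inner semicompact.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, Corollary~\ref{cor:systems}, and Lemma~\ref{lem:elementary}, $\gph M$ is normally concave. Apply Theorem~\ref{thm:second}.
\end{proof}

For subsmooth sets, tameness is not needed, and half-spaces suffice as test constraints.
This yields a converse to the classical reverse convex constraint qualification.

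\begin{proposition}\label{pro:subsmooth}
The following assertions hold.
\begin{itemize}
	\item[(i)] A closed set $\Omega$ which is subsmooth at $\zb$ is normally concave there if and only if the system $z\in\Omega$, $\ip{z^*,z-\zb}\geq0$ is calm at $\zb$ for each $z^*$.
	\item[(ii)] Let $q\colon\R^n\to\R$ be continuously differentiable with $\nabla q(z)\neq0$ whenever $q(z)=0$, and set $\Omega:=\{z\mid q(z)\leq0\}$. Then $\{\Omega\}$ is qualification-free if and only if each connected component of $\R^n\setminus\Omega$ is convex.
\end{itemize}
\end{proposition}
\begin{proof}
One implication in (i) follows from Corollary~\ref{cor:systems}.
For the other, suppose that $z_k$, $z_k^*$, $z^*$, and $a_k>0$ are as at the beginning of the proof of Lemma~\ref{lem:test}.
Calmness yields $z_k'\in\Omega$ with $\ip{z^*,z_k'-\zb}\geq0$ and $\norm{z_k'-z_k}\leq\kappa a_k$.
By subsmoothness and $z_k^*\to z^*$, we get $a_k\leq\ip{z^*,z_k'-z_k}\leq o(a_k)$, which is absurd.

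In (ii), $\Omega$ is subsmooth. If $\{\Omega\}$ is qualification-free, then $\Omega$ is normally concave by (i).
For each boundary point $\zb$, this gives $\ip{\nabla q(\zb),z-\zb}\geq0$ at all nearby boundary points $z$.
Hence, near $\zb$, the complement of $\Omega$ lies strictly on one side of the tangent hyperplane.
By Tietze's theorem, an open connected set which is locally supported by a hyperplane at each boundary point is convex, see \cite[Part~IV]{Va64}.
Conversely, near each boundary point, $\Omega$ is the complement of a single component, so Lemma~\ref{lem:elementary}(iv) applies.
\end{proof}

Tameness cannot simply be deleted from Theorem~\ref{thm:main}(iii).
The following example uses a rapidly decreasing sequence; such sequences are known to have a very simple additive structure, compare \cite{FM05}.

\begin{example}\label{ex:lacunary}
Let $t_k:=1/k!$ and $\Omega:=\{0\}\cup\{t_k\mid k\geq1\}\subset\R$.
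Since $-1\in\widehat N_\Omega(t_k)$, this set is not normally concave at $0$. Nevertheless, $\{\Omega\}$ is qualification-free.

Consider a system $x\in P$, $g(x)\in\Omega^\ell$ with a solution $\xb$.
Write the polyhedron $g(P)$ as $\{e\mid\ip{a_j,e}\leq b_j,\ j=1,\ldots,p\}$ and set $\bar e:=g(\xb)$.
By Hoffman's theorem, $\dist(x,P\cap g^{-1}(e))\leq c\norm{g(x)-e}$ for all $x\in P$ and $e\in g(P)$, with a fixed $c$.
It is therefore enough to bound $\dist(e,\Omega^\ell\cap g(P))$ by a multiple of $\max_j(\ip{a_j,e}-b_j)$ for $e\in\Omega^\ell\setminus g(P)$ near $\bar e$.
Only the inequalities which are active at $\bar e$ matter.

We have $e-\bar e=\sum_{k\geq k_0}t_k\sigma_k$, where $k_0$ is large and the vectors $\sigma_k\in\{0,1\}^\ell$ have disjoint supports within the zero coordinates of $\bar e$.
The numbers $\ip{a_j,\sigma_k}$ range over a fixed finite set, and $t_{k+1}/t_k\to0$.
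Hence each sum $\sum_kt_k\ip{a_j,\sigma_k}$ has the sign of its first nonzero term and at least half of its absolute value, and the same holds for its partial sums.
Let $k$ be the least index at which one of these sums has a positive first nonzero term.
Deleting all terms of index at least $k$ gives a point of $\Omega^\ell\cap g(P)$ within distance $\sqrt\ell\,t_k$ of $e$.
The violation at $e$ is at least a fixed positive multiple of $t_k$, which proves the bound.
\end{example}

\section{Converses to Robinson's Theorem}\label{sec:polyhedral}

Robinson's theorem \cite[Proposition~1]{Rob81} provides one calmness constant for all points of a polyhedral graph.
This uniformity is lost for normally concave sets. For example, the modulus of $y\mapsto\{x\mid y\leq x^2\}$ at $(x^2,x)$ equals $1/(2|x|)$ for $x\neq0$.
We show that, among semismooth* sets, it is lost for every set which is not locally polyhedral.

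For $\zb\in\R^n$, a unit vector $w$, and $\delta\in(0,1)$, consider the open convex set
\[
	V_\delta(\zb;w):=\{\zb+tw'\mid0<t<\delta,\ \norm{w'-w}<\delta\}.
\]
If $\Omega$ is semismooth* at $\zb$, then, for each $\varepsilon>0$ and all small $\delta$,
\begin{equation}\label{eq:directional}
	|\ip{z^*,w}|\leq\varepsilon\norm{z^*}\qquad\forall z\in\Omega\cap V_\delta(\zb;w),\ \forall z^*\in\widehat N_\Omega(z).
\end{equation}
In this sense, $\Omega$ is almost a cylinder in direction $w$. The next lemma shows that exact cylinders force polyhedrality.

\begin{lemma}\label{lem:cylinder}
Let $\Omega\subset\R^n$ be closed.
Suppose that, for each $\zb\in\Omega$ and each unit vector $w$, there is $\delta\in(0,1)$ such that $V:=V_\delta(\zb;w)$ satisfies
\begin{equation}\label{eq:cylinder}
	V\cap(z+\R w)\subset\Omega\qquad\forall z\in\Omega\cap V.
\end{equation}
Then $\Omega$ is locally polyhedral.
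\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial.
The hypothesis passes to the intersection of $\Omega$ with any hyperplane, regarded as a subset of that hyperplane.
All these intersections are thus locally polyhedral.

We may assume $\zb=0$. Fix a unit vector $w$ and the corresponding $\delta$ and $V$.
Set $p:=\frac\delta2w\in V$ and $H:=p+w^\perp$.
Near $p$, the set $\Omega\cap H$ coincides with a possibly empty polyhedral set $\Pi_w\subset H$.
If $z\in V$ is close to $0$, then its orthogonal projection onto $H$ is close to $p$ and lies in $V$.
By \eqref{eq:cylinder}, such a point $z$ belongs to $\Omega$ if and only if $z\in\Pi_w+\R w$.

Choose a polyhedral convex cone $K_w$ with $w$ in its interior, all of whose small nonzero elements lie in $V$.
By compactness of the unit sphere, finitely many cones $K_{w_i}$ cover $\R^n$.
Near $0$, the set $\Omega$ then coincides with the polyhedral set $\{0\}\cup\bigcup_i\bigl(K_{w_i}\cap(\Pi_{w_i}+\R w_i)\bigr)$.
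\end{proof}

\begin{theorem}\label{thm:robinson}
For a closed set $\Omega\subset\R^n$, the following statements are equivalent.
\begin{itemize}
	\item[(a)] $\Omega$ is locally polyhedral.
	\item[(b)] $\Omega$ is semismooth* and, for each affine mapping $g$, the mapping $y\mapsto\{x\mid g(x)+y\in\Omega\}$ is calm at all points of its graph, with locally bounded moduli.
	\item[(c)] Statement (b) holds with $g$ restricted to the mappings $g(t)=tw$, $t\in\R$, where $\norm w=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Polyhedral sets are semismooth*, so Robinson's theorem, applied locally, shows that (a) implies (b). Clearly, (b) implies (c).

Assume (c), and fix $\zb\in\Omega$ and a unit vector $w$.
For $z\in\Omega$, set $E_z:=\{t\mid z+tw\in\Omega\}$ and $\psi_z(t):=\dist(z+tw,\Omega)$.
There is $\kappa>0$ such that each $z\in\Omega$ near $\zb$ satisfies
\begin{equation}\label{eq:lines}
	\dist(t,E_z)\leq\kappa\psi_z(t)\qquad\text{for all small }|t|,
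\end{equation}
where the admissible range of $t$ may depend on $z$.
Choose $\delta$ such that \eqref{eq:directional} holds with $\varepsilon:=1/(2\kappa)$ and \eqref{eq:lines} holds for all $z\in\Omega\cap V$, where $V:=V_\delta(\zb;w)$.

Fix $z\in\Omega\cap V$, and let the Lipschitzian function $\psi_z$ be differentiable at a point $t$ close to $0$.
If $\psi_z(t)=0$, then $\psi_z'(t)=0$.
Otherwise, let $p$ be a nearest point to $z+tw$ in $\Omega$.
Then $p\in V$, and $z^*:=(z+tw-p)/\psi_z(t)$ is a regular unit normal at $p$.
The function $s\mapsto\norm{z+sw-p}$ majorizes $\psi_z$ and agrees with it at $t$, so $\psi_z'(t)=\ip{z^*,w}$.
By \eqref{eq:directional}, $|\psi_z'|\leq\varepsilon$ almost everywhere near $0$. Hence $\psi_z(t)\leq\varepsilon|t|$ for small $|t|$.

Now \eqref{eq:lines} gives $\dist(t,E_z)\leq|t|/2$ for small $|t|$, so $E_z$ accumulates at $0$ from both sides.
This holds for every $z\in\Omega\cap V$.
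A nonempty, relatively closed, proper subset of an open segment has a point which is isolated from one side.
Therefore, \eqref{eq:cylinder} holds, and Lemma~\ref{lem:cylinder} yields (a).
\end{proof}

Semismoothness* cannot be omitted, since every closed subset of $\R$ satisfies the calmness requirement in (c) with constant $1$.

For equality constraints, there is no gap between normal concavity and polyhedrality.
In the proof, we use that a locally Lipschitzian mapping with a semismooth* graph is strictly differentiable almost everywhere, see \cite{GO24}.

\begin{theorem}\label{thm:graphs}
Let $\Omega$ be the graph of a locally Lipschitzian mapping $F\colon\R^n\to\R^m$ or of a maximal monotone operator.
Then the following statements are equivalent.
\begin{itemize}
	\item[(a)] $\Omega$ is locally polyhedral.
	\item[(b)] $\Omega$ is normally concave.
	\item[(c)] $\Omega$ is semismooth*, and $\{\Omega\}$ is qualification-free.
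\end{itemize}
\end{theorem}
\begin{proof}
All three properties are invariant under linear bijections.
The graph of a maximal monotone operator is the image of the graph of its nonexpansive resolvent under such a bijection.
We may thus assume $\Omega=\gph F$.
We already know that (a) implies (b) and (c).
If $F$ is differentiable at $x$, then $(\nabla F(x)^\top e,-e)\in\widehat N_\Omega(x,F(x))$ for all $e\in\R^m$.

Assume (b) and fix $\xb$.
Let $x_k\to\xb$ and $\nabla F(x_k)\to J$.
Taking for $e$ the positive and negative coordinate vectors, we obtain $F(x_k)=F(\xb)+J(x_k-\xb)$ for large $k$.
Hence, for each matrix $J$, there is $\delta_J>0$ with
\[
	\norm{x-\xb}<\delta_J,\ \norm{\nabla F(x)-J}<\delta_J
	\quad\Longrightarrow\quad F(x)=F(\xb)+J(x-\xb).
\]
The Jacobians near $\xb$ are bounded, so finitely many of these balls of matrices cover them.
By Rademacher's theorem and continuity, $F$ is a continuous selection of finitely many affine mappings near $\xb$.
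Such a selection has a locally polyhedral graph, see \cite[Section~2.2]{Sch12}. This proves (a).

Assume (c), and fix $\zb=(\xb,F(\xb))$ and a unit vector $w=(u,v)$.
The system
\[
	z\in\Omega,\qquad z+tw\in\Omega
\]
in the variables $(z,t)$ satisfies \eqref{eq:error_bound} with some $\kappa$ on an open neighborhood $W$ of $(\zb,0)$.
By \eqref{eq:directional} and the boundedness of the Jacobians, we can choose $V=V_\delta(\zb;w)$ such that $V\times\{0\}\subset W$ and
\[
	\eta(x):=\norm{\nabla F(x)u-v}<1/\kappa
\]
at all points of differentiability in the open set $O:=\{x\mid(x,F(x))\in V\}$.

Let $F$ be strictly differentiable at $x\in O$, set $z:=(x,F(x))$, and suppose that $\eta(x)>0$.
By strict differentiability, every solution $(z',t')$ near $(z,0)$ has $t'=0$.
For small $t>0$, the distance from $(z,t)$ to the solution set is therefore $t$, and
\[
	t\leq\kappa\dist(z+tw,\Omega)\leq\kappa\norm{F(x+tu)-F(x)-tv}=\kappa\eta(x)t+o(t).
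\]
This contradicts $\eta(x)<1/\kappa$.
Thus $\nabla F(x)u=v$ almost everywhere in $O$.
By Fubini's theorem and continuity, $F(x+tu)=F(x)+tv$ for each $x\in O$ and all small $|t|$.
Hence $\Omega$ meets each segment $V\cap(z+\R w)$ in a relatively open and closed set.
This gives \eqref{eq:cylinder}, and Lemma~\ref{lem:cylinder} yields (a).
\end{proof}

\section{Sufficient Conditions for Inner Calmness*}\label{sec:inner}

Polyhedral mappings are inner calm*, and not only in the fuzzy sense.
In Theorem~\ref{thm:second}, however, the word ``fuzzy'' cannot be removed.

\begin{example}
Define $M\colon\R^3\tto\R$ by
\[
	M(y):=\left\{x\in[-\tfrac12,\tfrac12]\ \middle|\ y_1+\frac{y_3^2}{1+x}\geq0,\ y_2+\frac{y_3^2}{1-x}\geq0\right\}.
\]
Both constraint functions are convex for $|x|<1$.
The graph is thus a polyhedron with two open convex sets removed, and it is normally concave.
For small $t>0$ and $y(t):=(-t^2/(1+\sqrt t),-t^2/(1-\sqrt t),t)$, we have $M(y(t))=\{\sqrt t\}$ and $\norm{y(t)}=O(t)$.
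Hence $M$ is not inner calm* at $0$.
\end{example}

The obstruction comes from segments in the boundaries of the removed sets.
Call an open convex set {\em strictly convex} if its boundary contains no segment.
The next theorem covers, for instance, all systems of linear and concave quadratic inequalities.
Indeed, for affine $a$, the inequality $a(z)-\norm{Cz}^2\leq0$ says that $(Cz,a(z))$ avoids the strictly convex set $\{(\xi,s)\mid s>\norm\xi^2\}$.

\begin{theorem}\label{thm:strict}
Let $\gph M$ be a finite union of sets of the form
\[
	\Gamma=\{z\in P\mid g_i(z)\notin U_i,\ i=1,\ldots,\ell\},
\]
where $P$ is a polyhedron, the mappings $g_i$ are affine, and the sets $U_i$ are open and strictly convex.
If $M$ is inner semicompact at $\yb\in\dom M$, then it is inner calm* there.
\end{theorem}
\begin{proof}
Fix one set $\Gamma$.
Call $\zb=(\yb,\xb)\in\Gamma$ {\em good} if there are a point $\hat x$, a constant $\kappa$, and an open neighborhood $W$ of $\zb$ such that, for each $(y,x)\in\Gamma\cap W$, some $x'$ satisfies
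\[
	(y,x')\in\Gamma,\qquad\norm{x'-\hat x}\leq\kappa\norm{y-\yb}.
\]
We show that every $\zb=(\yb,\xb)\in\Gamma$ is good, by induction on the size of $I(\zb):=\{i\mid g_i(\zb)\in\bd U_i\}$.
Let $A_i$ be the linear part of $g_i$, and let $\Omega_i$ be the complement of $U_i$.
Set $B:=(A_i)_{i\in I(\zb)}$, $K:=T_P(\zb)$, and $\pi(y,x):=y$.
Choose an open ball $O$ around $\zb$ on which $P$ coincides with $\zb+K$ and $g_i(z)\notin\cl U_i$ holds for all $i\notin I(\zb)$.
We distinguish two cases, according to whether some $w$ satisfies
\begin{equation}\label{eq:escape}
	w\in K,\qquad\pi w=0,\qquad Bw\neq0,\qquad A_iw\in T_{\Omega_i}(g_i(\zb))\quad\forall i\in I(\zb).
\end{equation}

Suppose first that there is no such $w$. This includes the case $I(\zb)=\varnothing$.
By Hoffman's theorem, there is $c>0$ such that each $h\in K$ admits $h'\in K$ with
\[
	\pi h'=\pi h,\qquad Bh'=Bh,\qquad\norm{h'}\leq c(\norm{\pi h}+\norm{Bh}).
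\]
For $z=(y,x)\in\Gamma$ near $\zb$, the point $z':=\zb+(z-\zb)'$ lies in $O$ and hence in $\Gamma$.
We claim that $\norm{B(z-\zb)}\leq c'\norm{y-\yb}$ for some $c'$ and all $z\in\Gamma$ near $\zb$.
Otherwise, there are $z_k\to\zb$ in $\Gamma$ with $\beta_k:=\norm{B(z_k-\zb)}>k\norm{y_k-\yb}$.
The vectors $(z_k'-\zb)/\beta_k$ are then bounded, and their cluster points satisfy \eqref{eq:escape}.
This proves the claim, and $\zb$ is good with $\hat x=\xb$ and $\kappa=c(1+c')$.

Now suppose that $w$ satisfies \eqref{eq:escape}.
Let $i\in I(\zb)$ with $A_iw\neq0$, and let $\tau>0$. Then $g_i(\zb+\tau w)\notin\cl U_i$.
Indeed, otherwise strict convexity would give $g_i(\zb)+sA_iw\in U_i$ for some $s>0$.
All points $g_i(\zb)+t\xi$ with $t\in(0,s]$ and $\xi$ near $A_iw$ would then lie in $U_i$, contrary to $A_iw\in T_{\Omega_i}(g_i(\zb))$.
Fix $\tau>0$ with $\zb+\tau w\in O$.
The translation $z\mapsto z+\tau w$ does not change $y$ or the functions $g_i$ with $A_iw=0$, and it maps $\zb+K$ into itself.
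It therefore maps all points of $\Gamma$ near $\zb$ into $\Gamma$.
Moreover, $I(\zb+\tau w)$ is a proper subset of $I(\zb)$.
By induction, $\zb+\tau w$ is good, and hence so is $\zb$.

Finally, let $C$ be a compact set which meets $M(y)$ for all $y\in\dom M$ near $\yb$.
For each $\Gamma$, cover the compact set $\Gamma\cap(\{\yb\}\times C)$ by finitely many of the neighborhoods $W$.
They also cover $\Gamma\cap(\{y\}\times C)$ for $y$ near $\yb$.
We obtain one constant $\kappa$ and finitely many points $\hat x$ such that, for each $y\in\dom M$ near $\yb$, one of these points satisfies $\dist(\hat x,M(y))\leq\kappa\norm{y-\yb}$.
This gives inner calmness*.
\end{proof}

In this proof, either the solutions stay close to the base point, or one can move to a better base point.
The same alternative settles a question left open in \cite[Section~4]{BM22}.
Recall that the first-order sufficient condition for calmness (FOSCclm) holds at $(\yb,\xb)$ if there are no $u\neq0$ and $y^*\neq0$ such that $(y^*,0)$ is a limit of regular normals to $\gph M$ at points $(\yb+t_kv_k,\xb+t_ku_k)$ with $t_k\downarrow0$ and $(v_k,u_k)\to(0,u)$.

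\begin{proposition}
Let $M$ have a closed graph and be inner semicompact at $\yb\in\dom M$. If FOSCclm holds at $(\yb,\xb)$ for all $\xb\in M(\yb)$, then $M$ is inner calm* at $\yb$.
\end{proposition}
\begin{proof}
If $DM(\yb,\xb)(0)=\{0\}$ for all $\xb\in M(\yb)$, then $M$ is isolatedly calm at all these points, and the claim is \cite[Lemma~4.3(ii)]{BM22}.
Otherwise, pick $\xb\in M(\yb)$ and a nonzero $u\in DM(\yb,\xb)(0)$.
FOSCclm implies calmness, see \cite[Lemma~4.7]{BM22}.
By Proposition~\ref{pro:patterns}(i), there are $x_k=\xb+t_ku_k\in M(\yb)$ with $t_k\downarrow0$ and $u_k\to u$.

Suppose that $M$ has the Aubin property at none of the points $(\yb,x_k)$.
By the Mordukhovich criterion \cite[Theorem~9.40]{RW98}, there are unit vectors $y_k^*$ with $(y_k^*,0)\in N_{\gph M}(\yb,x_k)$.
Approximating these normals by regular ones at points within distance $t_k/k$, we contradict FOSCclm.
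Hence $M$ has the Aubin property at some $(\yb,x_k)$.
Then $\dist(x_k,M(y))\leq\kappa\norm{y-\yb}$ for some $\kappa$ and all $y$ near $\yb$, which implies inner calmness*.
\end{proof}

\section{Applications}\label{sec:applications}

By Section~\ref{sec:patterns}, a closed set is normally concave whenever it is built from polyhedra and complements of open convex sets by finitely many unions, intersections, products, affine pre-images, and inner semicompact projections.
This includes complementarity and cardinality constraints as well as separation constraints $\norm{x_i-x_j}\geq r_i+r_j$.

It also includes the usual sparsity terms.
Let $\psi\colon[0,\infty)\to[0,\infty)$ be concave with $\psi(0)=0$, for instance $\psi(t)=t^p$ with $0<p\leq1$.
The epigraph of $\psi(|\cdot|)$ is the complement of three open convex sets.
The set $\{x\mid\sum_i\psi(|x_i|)\leq r\}$ is the domain of the bounded mapping $x\mapsto\{s\mid s_i\geq\psi(|x_i|)\ \forall i,\ \sum_is_i\leq r\}$, and hence it is normally concave.
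All of these constraints can be mixed freely.

\subsection{Exact Rules for Marginal Functions and Compositions}

We write $\mathrm df$ and $\widehat\partial f$ for the subderivative and the regular subdifferential of $f$, which correspond to tangents and regular normals to $\epi f$.
The following formulas are obtained in \cite[Theorems~5.1 and~5.2]{BM22} under calmness-type assumptions.
For normally concave data, boundedness conditions suffice.

\begin{theorem}
The following assertions hold.
\begin{itemize}
	\item[(i)] Let $f\colon\R^n\times\R^m\to\R\cup\{\infty\}$ have a closed normally concave epigraph, and let $M(y,\alpha):=\{x\mid f(x,y)\leq\alpha\}$ be locally bounded. Suppose that $\vartheta(y):=\inf_xf(x,y)$ is finite at $\yb$, and let $S$ be the set of minimizers of $f(\cdot,\yb)$. Then
	\begin{align*}
		\mathrm d\vartheta(\yb)(v)&=\inf_{\xb\in S}\,\inf_{u\in\R^n}\mathrm df(\xb,\yb)(u,v),\\
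		\widehat\partial\vartheta(\yb)&=\{y^*\mid(0,y^*)\in\widehat\partial f(\xb,\yb)\ \forall\xb\in S\}.
	\end{align*}
	\item[(ii)] Let $S_1$ and $S_2$ have closed normally concave graphs, and let $\Xi(x,z):=S_1(x)\cap S_2^{-1}(z)$ be inner semicompact at $(\xb,\zb)\in\dom\Xi$. Then
	\[
		D(S_2\circ S_1)(\xb,\zb)(u)=\bigcup_{\yb\in\Xi(\xb,\zb)}\bigl(DS_2(\yb,\zb)\circ DS_1(\xb,\yb)\bigr)(u).
	\]
\end{itemize}
\end{theorem}
\begin{proof}
In (i), we have $\dom M=\epi\vartheta$ and $M(\yb,\vartheta(\yb))=S$, and $\gph M$ equals $\epi f$ up to the order of the variables.
The two formulas are the equalities in \eqref{eq:domain}, which hold by Theorem~\ref{thm:second}.

In (ii), we have $\dom\Xi=\gph(S_2\circ S_1)$.
The graph of $\Xi$ is normally concave by Corollary~\ref{cor:systems}, and its tangent cones are given by Corollary~\ref{cor:feasible}.
Apply Theorem~\ref{thm:second} to $\Xi$.
\end{proof}

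\subsection{Alternating Projections}

Local linear convergence of alternating projections onto nonconvex sets is usually derived from an assumption on the relative position of the two sets.
For normally concave sets, no such assumption is needed.

\begin{theorem}
Let the closed sets $X,Y\subset\R^n$ be normally concave at $\zb\in X\cap Y$.
Then the method of alternating projections, started sufficiently close to $\zb$, converges R-linearly to a point of $X\cap Y$.
\end{theorem}
\begin{proof}
By \cite[Theorem~6.1]{DIL15}, it suffices to verify intrinsic transversality.
This means that
\[
	\max\{\dist(u,N_Y(y)),\dist(-u,N_X(x))\},\qquad u:=\frac{x-y}{\norm{x-y}},
\]
is bounded away from zero for $x\in X\setminus Y$ and $y\in Y\setminus X$ near $\zb$.
Suppose that it tends to zero along $x_k,y_k\to\zb$, and assume $u_k\to u$.
Lemma~\ref{lem:elementary}(i) gives $\ip{u,y_k-\zb}\geq0$ and $\ip{-u,x_k-\zb}\geq0$ for large $k$.
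Adding these inequalities, we get $\ip{u,u_k}\leq0$, which is impossible.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusions}

We have shown that normal concavity is exactly the property which lets a tame set be used in variational calculus without qualification conditions.
It yields calmness and, under inner semicompactness, fuzzy inner calmness*, and it is preserved by both patterns.
Among semismooth* sets, polyhedrality corresponds to the additional local boundedness of the moduli.
For semismooth* Lipschitzian mappings and maximal monotone operators, the polyhedral ones are the only ones which are qualification-free.

We have not classified the irregular qualification-free families, such as the one in Example~\ref{ex:lacunary}.
By Lemma~\ref{lem:test}, a qualification-free family with a member which is not normally concave cannot contain any set with a curved section.
It also remains open which classes of sets make the second pattern automatic when the first one is allowed to fail.

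\end{document}
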